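\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily On the necessity of the growth condition for the
stochastic gradient method: a coin-toss proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Cevher and V\~u says that a stochastic gradient iteration which
contracts in mean square by a factor $\omega$, up to additive noise, satisfies
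a growth condition with constant $1/(1-\omega)$. In this note, we prove the
theorem, with the same hypotheses and constants, by comparing the iteration
with a coin toss that has the same mean and stays put with probability
$\omega$. The only estimate in the proof is to discard one of the two outcomes.
The comparison also explains the constant, identifies the case of equality, and
reduces the known converse to a deterministic gradient step.
\end{abstract}

\noindent\textbf{Keywords:} stochastic gradient method, growth condition,
linear convergence.

\section{Introduction}
This note concerns the following composite problem of stochastic optimization,
which we take in the setting of \cite{CV}; see also \cite{DS,NJLS}.

\begin{problem}\label{prob}
Let $\xi$ be a random vector with values in $\Omega\subset\RR^m$, and let
$K\colon\RR^d\times\Omega\to\RR$ be convex in its first argument. Assume that
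$f=\E_\xi[K(\cdot,\xi)]$ is real-valued and has an $L$-Lipschitz gradient, and
that $g\colon\RR^d\to\left]-\infty,+\infty\right]$ is proper, convex and lower
semicontinuous. The task is to
\begin{equation}
\underset{x\in\RR^d}{\text{minimize}}\; f(x)+g(x),
\end{equation}
with access to
\begin{enumerate}
\item a sequence $(\xi_t)_{t\in\NN}$ of independent copies of $\xi$;
\item stochastic gradients $\nabla K(x_t,\xi_t)$ satisfying
$\E_{\xi_t}[\nabla K(x_t,\xi_t)]=\nabla f(x_t)$ at each iterate $x_t$.
\end{enumerate}
\end{problem}

For $g=0$, the basic algorithm is the stochastic gradient method (SGM),
$x_{t+1}=x_t-\gamma_t\nabla K(x_t,\xi_t)$. With a constant step-size, it
generally reaches only a neighborhood of the solutions. Schmidt and Le Roux
\cite{SL} showed that it converges linearly for a strongly convex finite sum
$f=n^{-1}\sum_{i=1}^nf_i$ under the strong growth condition (SGC)
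\begin{equation}\label{SGC}
\max_{1\leq i\leq n}\|\nabla f_i(x)\|^2\leq B\|\nabla f(x)\|^2,
\end{equation}
which comes from the study of incremental methods \cite{Sol,Tse}. Further rates
under conditions of this kind are given in \cite{VBS}.

The main theorem of Cevher and V\~u \cite[Theorem~2.1]{CV} goes in the opposite
direction: if each step contracts in mean square, then an averaged form of
\eqref{SGC} holds. Their proof, the only one we know of, expands the squared
distance to a solution and absorbs the cross term by the Cauchy--Schwarz
inequality and a weighted Young inequality. Necoara \cite[Theorem~2.8]{Nec}
later gave a related necessary condition for $g=0$ and $f$ with quadratic
growth; it involves the objective gap in place of the mean step.

Here we give a proof in which there is no cross term to absorb. We compare the
stochastic step with a two-valued step of the same mean. Both ingredients are
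old. The first is the parallel axis theorem of Huygens and Steiner: for two
distributions with the same mean, the difference of the second moments is the
same about every point. The second is the rescaled coin toss, a standard
unbiased estimator; see \cite{WWLZ} and \cite[Example~2]{RandProx}. The closest
technique is that of Condat and Richt\'arik \cite{MURANA,RandProx}, who assume
a relative variance bound and prove convergence by comparing a random update
with a mixture of no update and an exact one. Our contribution is to observe
that this comparison, read backwards, proves necessity.

Section~2 contains the proof and then treats the converse. Section~3 gives two
instances in which the bound is attained, one of them the randomized Kaczmarz
algorithm. Section~4 has closing comments.

\medskip
\noindent\textbf{Notations.}
We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product
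and norm. As in \cite{BC}, $\prox_g$ and $\partial g$ are the proximity
operator and subdifferential of $g$, while $P_C$ and $\iota_C$ are the
projector and indicator of a nonempty closed convex set $C$. The solution set
of Problem~\ref{prob} is $\mathcal S$. The symbol $\E_{\xi_t}$ means
expectation given $\xi_0,\dots,\xi_{t-1}$, so that $x_t$ is held fixed.
Relations involving it hold almost surely.

\section{Main results}
Given $x_0\in\RR^d$ and step-sizes $\gamma_t>0$, the proximal form of SGM is
\begin{equation}\label{algo}
(\forall t\in\NN)\quad
x_{t+1}=\prox_{\gamma_tg}\big(x_t-\gamma_t\nabla K(x_t,\xi_t)\big).
\end{equation}
Its stochastic gradient mapping is
$\mathcal G(x_t,\xi_t)=(x_t-x_{t+1})/\gamma_t$, and we put
$q_{t+1}=\mathcal G(x_t,\xi_t)-\nabla K(x_t,\xi_t)\in\partial g(x_{t+1})$.

\begin{theorem}[{\cite[Theorem~2.1]{CV}}]\label{t:nec}
Let $x^*\in\mathcal S$, $\omega\in\left]0,1\right[$ and $\sigma\in\RR$ be such
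that
\begin{equation}\label{lin}
(\forall t\in\NN)\quad
\E_{\xi_t}[\|x_{t+1}-x^*\|^2]\leq\omega\|x_t-x^*\|^2+\gamma_t^2\sigma^2.
\end{equation}
Then, for every $t\in\NN$:
\begin{enumerate}
\item The stochastic gradient mapping satisfies
\begin{equation}\label{main1}
\E_{\xi_t}[\|\mathcal G(x_t,\xi_t)\|^2]
\leq\frac{1}{1-\omega}\|\E_{\xi_t}[\mathcal G(x_t,\xi_t)]\|^2+\sigma^2.
\end{equation}
\item For constant $g$, we have $q_{t+1}=0$ and
\begin{equation}\label{main2}
\E_{\xi_t}[\|\nabla K(x_t,\xi_t)\|^2]
\leq\frac{1}{1-\omega}\|\nabla f(x_t)\|^2+\sigma^2.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Condition on $\xi_0,\dots,\xi_{t-1}$. With $G=\mathcal G(x_t,\xi_t)$ and
$u=(x_t-x^*)/\gamma_t$, hypothesis \eqref{lin} reads
$\E\|G-u\|^2\leq\omega\|u\|^2+\sigma^2$; in particular, $G$ is square
integrable. Toss a coin and set
\[
H=\begin{cases}
0&\text{with probability }\omega,\\
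\E[G]/(1-\omega)&\text{with probability }1-\omega.
\end{cases}
\]
The function $z\mapsto\E\|G-z\|^2-\E\|H-z\|^2$ has gradient $2\E[H]-2\E[G]=0$,
so its values at $0$ and at $u$ agree. Since $H=0$ with probability $\omega$,
this gives
\begin{equation}\label{key}
\E\|G\|^2-\frac{\|\E[G]\|^2}{1-\omega}
=\E\|G-u\|^2-\E\|H-u\|^2
\leq\E\|G-u\|^2-\omega\|u\|^2\leq\sigma^2.
\end{equation}

(ii): Here $\prox_{\gamma_tg}$ is the identity. Thus $G=\nabla K(x_t,\xi_t)$,
$q_{t+1}=0$ and $\E[G]=\nabla f(x_t)$, and (i) applies.
\end{proof}

Nothing in the rest of the note is needed for Theorem~\ref{t:nec}.

\begin{remark}\label{r:eq}
The constant $1/(1-\omega)$ is the reciprocal of the probability that the coin
makes a move. The outcome discarded in \eqref{key} contributes
$(1-\omega)\|u-\E[G]/(1-\omega)\|^2$. Hence \eqref{main1} is an equality at
time $t$ if and only if \eqref{lin} is an equality at time $t$ and that move
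lands on the solution:
\begin{equation}\label{land}
x_t-\frac{\gamma_t}{1-\omega}\E_{\xi_t}[\mathcal G(x_t,\xi_t)]=x^*.
\end{equation}
As the two proofs reach the same bound, this quantity is also the total loss in
the two inequalities used in \cite{CV}, and one could merge those by completing
a square. In \eqref{key} there is no square to complete, because it is already
one of the two terms of an expectation.
\end{remark}

\begin{remark}
The proof of (i) uses no property of $f$, $g$ or $x^*$. It therefore covers the
nonconvex problems and monotone inclusions of \cite[Remark~2.3]{CV}. It does
not even need a quadratic distance. Let $h\colon\RR^d\to\RR$ be convex and
differentiable, with Bregman distance
$D(a,b)=h(a)-h(b)-\scal{a-b}{\nabla h(b)}\geq0$. Let $X$ be a random vector
such that $X$ and $h(X)$ are integrable, let $x\in\RR^d$, and put
$y=x+(\E[X]-x)/(1-\omega)$. If $Y$ equals $x$ with probability $\omega$ and $y$
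otherwise, then $\E D(X,z)-\E D(Y,z)=\E h(X)-\E h(Y)$ for all $z$. Comparing
$z=x$ with $z=x^*$ gives
\[
\E D(X,x)-(1-\omega)D(y,x)\leq\E D(X,x^*)-\omega D(x,x^*).
\]
\end{remark}

We turn to the converse. In the terminology of \cite{CV}, which differs from
that of \cite{VBS}, the weak growth condition with constant $M>0$ is
\begin{equation}\label{WGC}
(\forall t\in\NN)\quad
\E_{\xi_t}[\|\nabla K(x_t,\xi_t)\|^2]\leq M\|\nabla f(x_t)\|^2+\sigma^2,
\end{equation}
and the growth condition is the case $\sigma=0$. Written out with
$M=1/(1-\omega)$, the equality in \eqref{key} is
\begin{equation}\label{id}
\E\|u-G\|^2=\Big(1-\frac1M\Big)\|u\|^2+\frac1M\|u-M\E[G]\|^2
+\Big(\E\|G\|^2-M\|\E[G]\|^2\Big).
\end{equation}
This holds for all $M>0$, $u\in\RR^d$ and square integrable $G$, since the two
sides agree at $u=0$ and have the same gradient in $u$. Theorem~\ref{t:nec}
bounds the last bracket in terms of the left-hand side. Conversely, \eqref{WGC}
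bounds that bracket, and what remains to be estimated is an exact gradient step
with step-size $\gamma M$. This recovers \cite[Theorem~2.4]{CV}. The estimates
on $f$ below are those of \cite{CV}, and we claim no saving in length for this
direction.

\begin{theorem}\label{t:suf}
Let $g=\iota_C$, where $C$ is closed and convex, let $x_0\in C$, and assume
that $\mathcal S\neq\varnothing$ and $f^\star=\inf_{\RR^d}f>-\infty$. Assume
that \eqref{WGC} holds and that, for some $\mu\in\left]0,4LM\right[$,
\begin{equation}\label{RSC}
(\forall x\in C)\quad
f(x)-f(P_{\mathcal S}x)\geq\frac\mu2\|x-P_{\mathcal S}x\|^2.
\end{equation}
Take $\gamma_t\equiv\gamma\in\left]0,1/(LM)\right[$, and put
$\rho=\gamma\mu(1-\gamma LM)\in\left]0,1\right[$, $\Delta=\min_Cf-f^\star$ and
$\overline x_t=P_{\mathcal S}x_t$. Then, for every $t\in\NN$,
\begin{equation}
\E_{\xi_t}[\|x_{t+1}-\overline x_{t+1}\|^2]
\leq(1-\rho)\|x_t-\overline x_t\|^2+\gamma^2(\sigma^2+2LM\Delta).
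\end{equation}
\end{theorem}

\begin{proof}
Put $e=x_t-\overline x_t$ and $\delta=f(x_t)-f(\overline x_t)$. Convexity gives
$\scal{e}{\nabla f(x_t)}\geq\delta$. The descent inequality
$f^\star\leq f(x_t-\nabla f(x_t)/L)\leq f(x_t)-\|\nabla f(x_t)\|^2/(2L)$ gives
$\|\nabla f(x_t)\|^2\leq2L(\delta+\Delta)$. Together with \eqref{RSC}, these
yield
\begin{align*}
\|e-\gamma M\nabla f(x_t)\|^2
&\leq\|e\|^2-2\gamma M(1-\gamma LM)\delta+2\gamma^2M^2L\Delta\\
&\leq(1-M\rho)\|e\|^2+2\gamma^2M^2L\Delta.
\end{align*}
Since $P_C$ is nonexpansive and fixes $\overline x_t$, we have
$\|x_{t+1}-\overline x_{t+1}\|\leq\|x_{t+1}-\overline x_t\|
\leq\|e-\gamma\nabla K(x_t,\xi_t)\|$. Now \eqref{id}, with $u=e$ and
$G=\gamma\nabla K(x_t,\xi_t)$, and \eqref{WGC} give
\begin{align*}
\E_{\xi_t}[\|x_{t+1}-\overline x_{t+1}\|^2]
&\leq\Big(1-\frac1M\Big)\|e\|^2+\frac1M\|e-\gamma M\nabla f(x_t)\|^2
+\gamma^2\sigma^2\\
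&\leq(1-\rho)\|e\|^2+\gamma^2(\sigma^2+2LM\Delta).\qedhere
\end{align*}
\end{proof}

\section{Extremal instances of the necessary condition}
Throughout this section, $g=0$ and $\gamma_t\equiv1$. The coin toss is itself
an instance of SGM, and it shows that Theorem~\ref{t:nec} is sharp for all
$\omega$ and $\sigma$.

\begin{example}
Let $d=1$ and $\xi=(\varepsilon,s)$, where $\varepsilon\in\{0,1\}$ vanishes
with probability $\omega$ and $s$ is an independent uniform sign. Take
$K(x,\xi)=\varepsilon x^2/2+\sigma sx$. Then $f(x)=(1-\omega)x^2/2$, $x^*=0$
and $x_{t+1}=(1-\varepsilon_t)x_t-\sigma s_t$. Consequently,
\[
\E_{\xi_t}[x_{t+1}^2]=\omega x_t^2+\sigma^2
\quad\text{and}\quad
\E_{\xi_t}[|\nabla K(x_t,\xi_t)|^2]=(1-\omega)x_t^2+\sigma^2,
\]
so \eqref{lin} and \eqref{main2} are equalities at every step.
\end{example}

\begin{example}
Let $d\geq2$, let $A\in\RR^{n\times d}$ have rank $d$ and unit rows
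$a_1^T,\dots,a_n^T$, and let $b=Ax^*$. The least eigenvalue $\lambda$ of $A^TA$
satisfies $0<\lambda\leq n/d<n$. For $K(x,i)=(\scal{a_i}{x}-b_i)^2/2$ with $i$
uniform in $\{1,\dots,n\}$, SGM is the randomized Kaczmarz algorithm. Each step
projects $x_t-x^*$ onto $a_i^\perp$, which gives the estimate of Strohmer and
Vershynin \cite{SV},
\[
\E_{\xi_t}[\|x_{t+1}-x^*\|^2]=\|x_t-x^*\|^2-\frac1n\|A(x_t-x^*)\|^2
\leq\Big(1-\frac\lambda n\Big)\|x_t-x^*\|^2.
\]
By Theorem~\ref{t:nec}, the growth condition holds with $M=n/\lambda$. Suppose
that $x_0-x^*$ is an eigenvector for $\lambda$. At $t=0$ the estimate above is
then an equality, and \eqref{land} holds because
$\nabla f(x_0)=(\lambda/n)(x_0-x^*)$. By Remark~\ref{r:eq}, no smaller $M$ is
valid for all starting points. The constant $n\|A\|^2/\lambda^2$ computed in
\cite[Section~3]{CV} exceeds this one by the condition number of $A^TA$, as a
factor.
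\end{example}

For any finite sum with uniform sampling, the largest of the $n$ numbers
$\|\nabla f_i(x_t)\|^2$ is at most $n$ times their mean. Thus \eqref{main2}
with $\sigma=0$ also gives \eqref{SGC} along the iterates, with
$B=n/(1-\omega)$.

\section{Conclusions}
A step that stays put with probability $\omega$ keeps, on average, at least a
fraction $\omega$ of its squared distance to any point. A step with the same
mean that keeps at most this fraction, for some point, cannot have a larger
second moment. This is the necessary condition of \cite{CV} for $\sigma=0$, and
additive noise passes through the comparison unchanged. The original proof was
already short. The present one removes its inner product estimates and displays
the extremal case. As in \cite{CV}, linear convergence is understood as the
one-step inequality \eqref{lin}; we assert nothing about merely asymptotic
linear rates.

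\end{document}
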